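\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\SetArgSty{textrm}
\usepackage{enumitem}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SW}{\text{\normalfont SW}}
\newcommand{\OPT}{\text{\normalfont OPT}}
\newcommand{\ALG}{\text{\normalfont ALG}}
\newcommand{\RR}{\textnormal{\textsc{Round-Robin}}}
\newcommand{\E}{\mathbb{E}}

\allowdisplaybreaks

\title{\bf The Price of Round-Robin for Agents with Few Value Categories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the allocation of indivisible goods to $n$ agents with normalized additive valuations, each of whom uses at most $k\le n$ distinct positive item values. We ask how much welfare \RR{} must lose when its ordering and tie-breaking are chosen well and agents pass on worthless items. Let $\rho=n/(2\sqrt{n/k}-1)$. If the ordering may change between rounds, we show that the price lies in $(\rho-1,\rho]$, and that it is exactly $\rho$ when $n/k$ is a perfect square. The same holds for the price of ordinal envy-freeness up to one item (SD-EF1). With one ordering for all rounds, the price is $(1+o(1))\rho$ as $n\to\infty$. For arbitrary normalized additive valuations over $m$ items, we improve the known bound of $O(\sqrt n\log(mn))$ on the price of \RR{} to $O(\sqrt{n\log(2+m/n)})$. We show that this price is $(1/2+o(1))\sqrt{n\ln(m/n)}$ when $m/n\to\infty$ and $\ln(m/n)=o(n)$.
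\end{abstract}

\textbf{Keywords:} Fair division; Round-Robin; SD-EF1 allocations; Price of fairness

\section{Introduction}
Taking turns is perhaps the simplest way to divide indivisible goods. For additive valuations it guarantees envy-freeness up to one item (EF1)~\cite{Budish,LMMS}, but it can be very inefficient. The best \RR{} allocation may lose a factor of $n$ in social welfare~\cite{BLMS}, whereas the best EF1 allocation loses only $O(\sqrt n)$~\cite{BBS}.

The linear lower bound relies on ties being broken badly. For unrestricted valuations this is no loss of generality, since a small perturbation enforces any tie-breaking. But perturbing creates new values, so the argument does not apply to agents who sort the items into a few categories. Kyropoulou and Voudouris~\cite{KV} studied such agents, with item values in $\{a,b,0\}$. For two agents, they showed that \RR{} with considerate tie-breaking matches the price of EF1. This suggests the question that we answer here: \emph{for any number of agents, how does the welfare attainable by taking turns depend on the number of categories?}

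\subsection{The General Model}\label{sec:model}
There is a set $N$ of $n\ge2$ \emph{agents} and a set $M$ of $m$ \emph{indivisible items}. Agent $i$ has a nonnegative additive valuation $v_i$, normalized so that $v_i(M)=1$. No item is worthless to all agents. A \emph{category} of agent $i$ is a maximal set of items for which she has the same positive value. In a \emph{$k$-category instance}, every agent has at most $k$ categories, and different agents may use different values. An instance has \emph{$d$ common values} if all positive values of all agents belong to one set of size $d$. The ternary instances of~\cite{KV} are those with two common values.

An \emph{allocation} $\mathbf A=(A_i)_{i\in N}$ consists of disjoint sets of items, and its \emph{social welfare} is $\SW(\mathbf A)=\sum_i v_i(A_i)$. Let $w(g)=\max_i v_i(g)$ and $w(S)=\sum_{g\in S}w(g)$, so that the optimal welfare is $\OPT=w(M)$. We fix an optimal allocation $(M_i)_{i\in N}$, call $i$ the \emph{owner} of the items in $M_i$, and write $O_i=w(M_i)\le1$.

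\begin{definition}
In \RR, the agents are placed in some ordering and take one turn each per round, until no item remains. At her turn, an agent takes a remaining item of maximum value to her if this value is positive, and passes otherwise. In \emph{flexible} \RR, each round may have its own ordering. An \emph{outcome} of either procedure is an allocation that it produces for some choice of ordering(s) and tie-breaking.
\end{definition}

Passing follows the convention of~\cite{KV}. Their two-agent algorithm M2RR returns an outcome of \RR. Their three-agent algorithm RMM, which repeatedly computes maximum-weight matchings, returns an outcome of flexible \RR.

When agents only report categories, it is natural to ask for fairness that does not depend on the numbers attached to them. This is captured by the following notion; see~\cite{AFSV}. For $z>0$, let $U_i(z)=\{g\in M: v_i(g)\ge z\}$.

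\begin{definition}
An allocation is \emph{SD-EF1} if $|A_i\cap U_i(z)|\ge|A_j\cap U_i(z)|-1$ for all agents $i,j$ and all $z>0$.
\end{definition}

For nonempty $A_j$, integrating over $0<z\le\max_{g\in A_j}v_i(g)$ gives $v_i(A_i)\ge v_i(A_j)-\max_{g\in A_j}v_i(g)$, which is the EF1 condition. Thus an SD-EF1 allocation is EF1, and it remains so under any order-preserving change of the positive values.

Every outcome of flexible \RR{} is SD-EF1. Indeed, if $j$ has $c\geq 1$ items of $U_i(z)$, then one of them was available throughout the first $c-1$ rounds, so $i$ took an item of $U_i(z)$ in each of those rounds.

\begin{definition}
The \emph{price} of a class of allocations over a family of instances is the supremum, over the family, of the ratio between $\OPT$ and the largest welfare of an allocation in the class. The price of a procedure is the price of the class of its outcomes.
\end{definition}

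Over any family of instances we therefore have
\begin{equation}\label{eq:chain}
\text{price of SD-EF1}\ \le\ \text{price of flexible \RR}\ \le\ \text{price of \RR}.
\end{equation}

\subsection{Our Contribution}
Our bounds are expressed through the function
\[
\rho(n,k)=\frac{n}{2\sqrt{n/k}-1},\qquad\text{for real } k\in[1,n],
\]
which satisfies $\frac12\sqrt{nk}<\rho(n,k)\le\sqrt{nk}$.

We first consider $k$-category instances with $1\le k\le n$. We show that the prices of SD-EF1 and of flexible \RR{} both lie in the interval $(\rho(n,k)-1,\rho(n,k)]$. Both equal $\rho(n,k)$ when $n/k$ is the square of an integer (Theorems~\ref{thm:lower} and~\ref{thm:flexible}). The upper bound is achieved in polynomial time.

The formula connects two known bounds. At $k=1$ it is $n/(2\sqrt n-1)$, the bound of Bertsimas, Farias and Trichakis~\cite{BFT} for proportional fairness with divisible resources and equal maximum utilities. At $k=n$ it is $n$, the price of \RR{} for unrestricted valuations~\cite{BLMS}, so further categories do no more harm. In particular, taking turns has a price of the same order as EF1 exactly when $k$ is bounded, and a linear loss requires linearly many categories.

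We next show that changing the ordering between rounds is asymptotically unnecessary. With a fixed ordering, the price is at most $(1+O(n^{-1/12}))\rho(n,k)$, uniformly over $1\le k\le n$ (Theorem~\ref{thm:fixed}).

Finally, we apply the same methods to two other families of instances.
\begin{itemize}
\item With $d$ common values, where $2\le d=o(n)$, the prices of SD-EF1 and of flexible \RR{} are $(1/2+o(1))\sqrt{n(d-1)}$ (Theorem~\ref{thm:common}). For ternary valuations, letting each agent have her own $a$ and $b$ thus raises these prices by a factor that tends to $\sqrt2$.
\item With at most $m$ items and no restriction on the categories, the price of \RR{} is $O(\sqrt{n\log(2+m/n)})$. When $m/n\to\infty$ and $\ln(m/n)=o(n)$, all three prices in~\eqref{eq:chain} are $(1/2+o(1))\sqrt{n\ln(m/n)}$ (Theorem~\ref{thm:items}). The best previous bounds that we know of are $\Omega(\sqrt n)$ and $O(\sqrt n\log(mn))$, due to Bei et al.~\cite{BLMS}.
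\end{itemize}

\subsection{Other Related Work}
The price of fairness originates in~\cite{BFT,CKKK}. The price of EF1 is $\Theta(\sqrt n)$~\cite{BBS,BLMS}, and it is $8/7$ for two agents~\cite{LLLTT}. For ternary instances, Kyropoulou and Voudouris~\cite{KV} gave the value $12/11$ for two agents, the range $[1.2,1.256]$ for three, and a lower bound that equals $\rho(n,1)$ for square $n$. Celine and Suksompong~\cite{CS} studied how the free choices of another EF1 algorithm, envy-cycle elimination, affect welfare.

The closest work is that of Bei et al.~\cite{BLMS}. Before perturbation, their instance with price $n$ has just one category per agent, so the choice of tie-breaking is essential to our bounds in terms of $k$. Our lower bounds combine the rapidly growing blocks of that instance with the division into specialists and generalists used in~\cite{BLMS,KV}. We also use their observation that a random ordering gives each agent expected value at least $1/n$.

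Our algorithm is assembled from known parts. Its first stage adapts the extension by Katta and Sethuraman~\cite{KS} of the probabilistic serial rule~\cite{BM} to preferences with ties. Its second stage is the rounding of Aziz et al.~\cite{AFSV}; see also~\cite{KPVVY} for the connection to picking sequences. Garg, Tao and V\'egh~\cite{GTV} compared an agent's utility with the times at which items are exhausted, and deduced a logarithmic Nash welfare guarantee for probabilistic serial. We use the same comparison. Our additional observation is that, when ties are handled as in~\cite{KS}, the reciprocals of these times sum to at most $nk$, however many items there are. For other welfare guarantees of ordinal and eating mechanisms, see~\cite{FFZ,HS,JNVW}.

\section{A Lower Bound for $k$ Categories}
By~\eqref{eq:chain}, a lower bound for SD-EF1 also applies to both versions of \RR. In the instance below, an agent ranks several small blocks of items above the block that carries almost all of her value. SD-EF1 gives her a claim on those small blocks, at the expense of the agents who need them.

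\begin{theorem}\label{thm:lower}
For $k$-category instances with $1\le k\le n$, the price of SD-EF1 is greater than $\rho(n,k)-1$. If $n/k$ is the square of an integer, it is at least $\rho(n,k)$.
\end{theorem}

\begin{proof}
Let $\lambda=\sqrt{n/k}$, $q=\lfloor\lambda\rfloor$, $r=\lfloor\lambda(k-1)\rfloor$ and $s=q+r$. Then $1\le q<n$ and $s\le\lambda k\le n$.

\medskip\noindent{\bf The instance.}
If $k\ge2$, let $c=n(k-1)/r$. Since $k-1\le r\le\lambda(k-1)$, we have $k\le\lambda k\le c\le n$. Write the list of all agents $k-1$ times in a row, and cut it into $r$ consecutive segments with lengths $c_1,\dots,c_r\in\{\lfloor c\rfloor,\lceil c\rceil\}$. Let $C_h$ be the set of agents in segment $h$. No segment repeats an agent, so $|C_h|=c_h\ge k$ and each agent belongs to exactly $k-1$ sets. By Hall's theorem, there are distinct agents $e_h\in C_h$ for $h\in[r]$. If $k=1$, then $r=0$ and this step is empty.

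Call $q$ of the other agents \emph{final specialists}, and call the remaining $n-s$ agents \emph{generalists}. For a large integer $T$, create blocks of items $B_1,\dots,B_{r+1}$ with $|B_h|=qT^{2h}$. Split $B_{r+1}$ into $q$ equal parts, one for each final specialist. The positively valued items are as follows.
\begin{itemize}
\item For $h\le r$, the agents in $C_h$ value all of $B_h$, and the other agents value none of it.
\item In $B_{r+1}$, a final specialist values only her own part, and every other agent values all items.
\end{itemize}
The \emph{home} of agent $i$ is $h(i)=h$ if $i=e_h$, and $h(i)=r+1$ otherwise. Her value for a positively valued item of $B_h$ is proportional to $T^{-2h-|h-h(i)|}$, with the constant chosen so that $v_i(M)=1$. This value is strictly decreasing in $h$, and every agent has exactly $k$ categories.

Keep $n$ and $k$ fixed and let $T\to\infty$. Each agent has total value $o(1)$ outside her home block. Giving $B_h$ to $e_h$ and each part of $B_{r+1}$ to its final specialist shows that $\OPT\ge s-o(1)$.

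\medskip\noindent{\bf The welfare of an SD-EF1 allocation.}
Let $\mathbf A$ be SD-EF1, and let $\alpha_{i,h}=|A_i\cap B_h|/|B_h|$ be the share of $i$ in $B_h$. Suppose that agent $j$ values all of $B_h$, at $z$ per item. Then $B_h\subseteq U_j(z)\subseteq B_1\cup\dots\cup B_h$. The earlier blocks contain $o(|B_h|)$ items, so SD-EF1 implies that
\begin{equation}\label{eq:shares}
\alpha_{i,h}\le\alpha_{j,h}+o(1)\qquad\text{for every agent } i.
\end{equation}
Averaging over $j\in C_h$ shows that $e_h$ obtains value at most $1/c_h+o(1)$.

In the last block, let $X$ be the total share of the final specialists. By~\eqref{eq:shares}, no agent's share exceeds the average share of the other $n-q$ agents by more than $o(1)$. So every share is at most $(1-X)/(n-q)+o(1)$. Summing over the final specialists gives $X\le q/n+o(1)$. Hence the final specialists and the generalists together obtain value at most
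\[
qX+(n-s)\frac{1-X}{n-q}+o(1)\le\frac{q^2+n-s}{n}+o(1),
\]
where we used that the left-hand side is nondecreasing in $X$. The price is therefore at least $ns/Q$, where
\[
Q=n-s+q^2+\sum_{h=1}^r\frac n{c_h}\ \ge\ n-s+q+r=n.
\]

\medskip\noindent{\bf Comparison with $\rho(n,k)$.}
If $\lambda$ is an integer, then $q=\lambda$, $s=\lambda k$, and $c_h=\lambda k$ for all $h$. This gives $Q=(2\lambda-1)s$, and so $ns/Q=\rho(n,k)$.

Now let $\lambda$ be arbitrary. For $k\ge2$, the numbers $c_h$ have mean $c$, have variance at most $1/4$, and are at least $c/2$. The identity $\frac1x=\frac2c-\frac{x}{c^2}+\frac{(x-c)^2}{c^2x}$ gives
\[
\sum_{h=1}^r\frac n{c_h}\le\frac{nr}{c}+\frac{nr}{2c^3}\le\frac{r^2}{k-1}+\frac1{2k},
\]
using $n=\lambda^2k$ and $r\le\lambda k\le c$. Consequently,
\[
Q-(2\lambda-1)s\le(\lambda-q)^2+\frac{(\lambda(k-1)-r)^2}{k-1}+\frac14 .
\]
For $k=1$, the same holds with only the first term on the right. Both quantities being squared lie in $[0,1)$. Since also $q\ge1$ and $r\ge k-1$, each of the first two terms is at most $\lambda-1$. Thus $Q-(2\lambda-1)s<2\lambda-1$, and
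\[
\rho(n,k)-\frac{ns}{Q}=\frac nQ\cdot\frac{Q-(2\lambda-1)s}{2\lambda-1}<1. \qedhere
\]
\end{proof}

\section{Flexible Orderings}\label{sec:flexible}
All of our upper bounds use the next lemma, which extends the estimate for proportional fairness in~\cite{BFT}. In this section we need only its deterministic case with $Z_i=\omega_i$.

\begin{lemma}\label{lem:welfare}
Let $\kappa\in[1,n]$ and $\omega_1,\dots,\omega_n\in[0,1]$. Let $u_i\ge0$ and $Z_i\in[0,\omega_i]$ be random variables with finite range, such that $u_i>0$ whenever $Z_i>0$. Suppose that $\sum_iZ_i/u_i\le n\kappa$ always holds, where $0/0=0$. Then
\[
\sum_i\omega_i\le\rho(n,\kappa)\sum_i\max\Big\{\E[u_i],\frac1n\Big\}+2\sum_i\E[\omega_i-Z_i].
\]
\end{lemma}

\begin{proof}
Let $\lambda=\sqrt{n/\kappa}\ge1$ and $x_i=nu_i$. Since $\lambda^2/x\ge2\lambda-x$ for all $x>0$,
\[
n\ge\sum_i\frac{\lambda^2Z_i}{x_i}\ge\sum_iZ_i(2\lambda-x_i)\ge2\lambda\sum_iZ_i-\sum_i\omega_ix_i.
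\]
Let $X_i=\max\{\E[x_i],1\}$. Taking expectations and using $(1-\omega_i)(X_i-1)\ge0$, we get
\[
2\lambda\sum_i\E[Z_i]\le\sum_i(1+\omega_iX_i)\le\sum_i(\omega_i+X_i).
\]
Hence $(2\lambda-1)\sum_i\omega_i\le\sum_iX_i+2\lambda\sum_i\E[\omega_i-Z_i]$. Dividing by $2\lambda-1$ proves the lemma, because $2\lambda/(2\lambda-1)\le2$.
\end{proof}

Our algorithm is \textsc{Eat-and-Round}; see Algorithm~\ref{alg:eat}. It first treats the items as divisible, and lets every agent eat from her best remaining category at unit speed. It decides which items she has eaten only when that category runs out. It then rounds the result, turning each unit of time into a round of picks.

\begin{algorithm}[ht]
\caption{\textsc{Eat-and-Round}}\label{alg:eat}
$R\gets M$, and $\sigma_i\gets0$ for each $i\in N$\;
\While{$R\ne\varnothing$}{
Call an agent \emph{active} if she has positive value for an item of $R$\;
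$D_i\gets\arg\max_{g\in R}v_i(g)$ for each active $i$, and write $D(S)=\bigcup_{i\in S}D_i$\;
$\tau\gets$ the minimum of $\big(|D(S)|+\sum_{i\in S}\sigma_i\big)/|S|$ over nonempty sets $S$ of active agents\;
$S\gets$ an inclusion-maximal minimizer\;
Divide $D(S)$ fractionally so that each $i\in S$ gets $\tau-\sigma_i$ units from $D_i$\;
Each $i\in S$ eats these units at unit speed during the \emph{phase} $(\sigma_i,\tau]$\;
Give each $g\in D(S)$ the \emph{closing time} $\tau(g)\gets\tau$\;
$R\gets R\setminus D(S)$, and $\sigma_i\gets\tau$ for each $i\in S$\;
}
For $i\in N$ and $t\in[m]$, create a \emph{slot} $(i,t)$, which is \emph{full} if $i$ eats throughout $(t-1,t]$\;
Join $(i,t)$ to $g$, with weight $v_i(g)$, if $i$ eats a positive amount of $g$ during $(t-1,t]$\;
Find a maximum-weight matching among those covering all items and all full slots\;
\For{each $t\in[m]$}{
While there is a cycle of agents, each strictly preferring the item in the next agent's slot $t$ to the item in her own, rotate these items along the cycle\;
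}
\Return the allocation that gives each agent the items in her slots\;
\end{algorithm}

\begin{lemma}\label{lem:eat}
The eating stage is well defined, and it has the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every item is eaten entirely, and only in phases that end at its closing time.
\item In each phase an agent eats from a single category, and her phases use different categories.
\item If $v_i(g)>0$, then throughout $(0,\tau(g)]$ agent $i$ eats items that she values at least $v_i(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
An active agent exists whenever $R\neq\varnothing$. We show by induction that $\tau$ strictly increases from one iteration to the next. It is positive in the first iteration, so this also shows that $\tau>\sigma_i$ for all $i$ whenever $\tau$ is computed.

Consider an iteration. Every set $S'$ of active agents satisfies $\sum_{i\in S'}(\tau-\sigma_i)\le|D(S')|$, with equality for $S$. By the fractional form of Hall's theorem, the required division exists, and it uses all of $D(S)$. By the maximality of $S$, every nonempty set $S'$ of active agents disjoint from $S$ satisfies
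\[
\sum_{i\in S'}(\tau-\sigma_i)<|D(S\cup S')|-|D(S)|=|D(S')\setminus D(S)|.
\]
In particular, an active agent $i\notin S$ has $D_i\setminus D(S)\neq\varnothing$. She stays active, and this is her new set of best items. After the update, an agent of $S$ has $\tau-\sigma_i=0$, and her new set $D_i$ is nonempty if she is still active. So, after the update, $\sum_{i\in S'}(\tau-\sigma_i)<|D(S')|$ for every nonempty set $S'$ of active agents. The next value of $\tau$ is therefore larger. Each iteration removes an item, so there are at most $m$ iterations.

Property~(a) holds by construction. Property~(b) holds because the end of a phase removes all that remains of its category. For~(c), we have seen that an agent changes her best category, or becomes inactive, only at the end of one of her phases. Agent $i$ is active as long as $g\in R$, so her phases cover $(0,\tau(g)]$. A phase starting before $\tau(g)$ uses the category that was her best when it started, and $g$ was in $R$ at that point.
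\end{proof}

\begin{theorem}\label{thm:flexible}
For $k$-category instances with $1\le k\le n$, \textsc{Eat-and-Round} computes in polynomial time an outcome of flexible \RR{} with welfare at least $\OPT/\rho(n,k)$.
\end{theorem}

\begin{proof}
Let $u_i$ be the value of agent $i$ for what she eats. We first show that the algorithm returns an outcome of flexible \RR{} with welfare at least $\sum_iu_i$.

The amounts eaten form a fractional matching between slots and items. Its weight is $\sum_iu_i$, and every item and every full slot has degree $1$. By the integrality of the bipartite matching polytope, it is a convex combination of matchings in its support. Each of them covers all items and all full slots, and one of them has weight at least $\sum_iu_i$.

Call the items matched to the slots $(i,t)$, $i\in N$, the items of round $t$. Suppose that $g$ belongs to a round $t'>t$ and $v_i(g)>0$. Then $\tau(g)>t'-1\ge t$. By Lemma~\ref{lem:eat}(c), slot $(i,t)$ is full and its item is worth at least $v_i(g)$ to $i$. Rotations preserve this property, since they keep every item in its round and only increase the values of slots.

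After the rotations, we can order the agents in round $t$ so that $i$ follows $j$ whenever $i$ strictly prefers the item in $(j,t)$ to the content of $(i,t)$. Here an empty slot has value $0$; it is never strictly preferred, so it lies on no cycle. With these orderings, the item in an agent's slot has positive value to her and is a best remaining item at her turn. If her slot is empty, all remaining items are worthless to her. So the allocation is an outcome of flexible \RR.

We next bound the welfare. Fix $i$ and $z>0$ with $U_i(z)\ne\varnothing$, and let $\tau^*$ be the latest closing time in $U_i(z)$. All of $U_i(z)$ is eaten by time $\tau^*$, so $\tau^*\ge|U_i(z)|/n$. By Lemma~\ref{lem:eat}(c), agent $i$ eats at least $\tau^*$ units of $U_i(z)$. Integrating over $z$ gives $u_i\ge1/n$.

Lemma~\ref{lem:eat}(c) also gives $u_i\ge\tau(g)v_i(g)$ for all $i$ and $g$. Together with parts~(a) and~(b), this yields
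\begin{equation}\label{eq:key}
\sum_i\frac{O_i}{u_i}\le\sum_{g\in M}\frac1{\tau(g)}=\sum_{j\in N}\ \sum_{\text{phases }(\sigma,\tau]\text{ of }j}\frac{\tau-\sigma}{\tau}\le nk.
\end{equation}
Lemma~\ref{lem:welfare} with $Z_i=\omega_i=O_i$ now gives $\OPT\le\rho(n,k)\sum_iu_i$.

Each iteration of the eating stage is a parametric maximum flow computation, as in~\cite{KS}, and the matching step is an assignment problem. Rotations can improve each slot fewer than $k$ times. So the running time is polynomial.
\end{proof}

Only the choice of the matching uses the numerical values. If it is instead drawn at random from the convex combination in the proof, the same guarantee holds in expectation, and the agents need only report their ordered categories.

\section{A Fixed Ordering}\label{sec:fixed}
We now require one ordering for all rounds. Theorem~\ref{thm:lower} still gives the lower bound, and we match it asymptotically. Throughout this section, $\ALG$ denotes the largest welfare of an outcome of \RR. For a given outcome $\mathbf A$, we write $u_i=v_i(A_i)$, call $i$ the \emph{holder} of the items in $A_i$, and let $F$ be the set of items taken in the first round.

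We use two facts that hold for any number of categories. First, let $z_1\ge z_2\ge\cdots$ be the item values of agent $i$, padded with zeros. If the $r$-th turn overall is hers, she gains at least $z_r$ in it. As observed in~\cite{BLMS}, a uniformly random ordering therefore gives $\E[u_i]\ge1/n$ under any tie-breaking. In particular, $\ALG\ge1$.

Second, consider a maximum-weight matching between agents and items that uses only edges of positive value. No matched agent prefers an unmatched item, and there is no cycle of agents who each strictly prefer the next one's item. So the matched agents can be placed first, in an order in which each can pick her matched item. Hence the matching has weight at most $\ALG$. By linear programming duality, there are numbers $y_i,p_g\ge0$ such that
\begin{equation}\label{eq:dual}
v_i(g)\le y_i+p_g\quad\text{for all } i,g,\qquad\text{and}\qquad\sum_iy_i+\sum_gp_g\le\ALG.
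\end{equation}

The next lemma gives a discrete counterpart of the closing times. Its tie-breaking rule is that of serial dictatorship with indifferences~\cite{Svensson}.

\begin{lemma}\label{lem:ties}
For every $k$-category instance and every ordering, there are an outcome of \RR{} with that ordering and positive integers $t(g)$, $g\in M$, with $t(g)\geq 2$ for $g\notin F$, such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $u_i\ge(t(g)-1)v_i(g)$ for all $i$ and $g$, and $u_i\ge t(g)v_i(g)$ if $i$ precedes the holder of $g$;
\item $\sum_{g\in A_j}1/t(g)\le k$ and $\sum_{g\in A_j\setminus F}1/(t(g)-1)\le k$ for every agent $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each execution with the given ordering, list the values gained in turns $1,\dots,nm$. A pass, or a turn after the items have run out, counts as $0$. Choose an execution whose list is lexicographically largest. For $g\in A_j$, let $t(g)$ be the last round in which $j$ takes an item from her category containing $g$.

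The items that $j$ takes from one category share the same number $t=t(g)$. There are at most $t$ of them, and at most $t-1$ are outside $F$. This proves~(b).

For~(a), suppose that $j$ takes $g$ at turn $r$, and that in round $t(g)$ she takes $g'$, at turn $r'\ge r$. It suffices to show that at every turn before $r'$, the agent on turn gains at least her value for $g$. This is clear up to turn $r$, since $g$ is available. Suppose that it first fails at a turn $r''$ with $r<r''<r'$.

Change the execution so that $j$ takes $g'$ at turn $r$, which is allowed because $v_j(g')=v_j(g)$. All picks and passes strictly between $r$ and $r''$ remain valid. Indeed, the pool differs only by containing $g$ in place of $g'$, and none of these agents values $g$ above her gain. At turn $r''$, item $g$ is now available, so the agent on turn gains strictly more than before. Any completion of this execution has a lexicographically larger list, a contradiction.
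\end{proof}

Compared with~\eqref{eq:key}, an owner loses one round when she comes after the holder. We will set aside the items for which this matters, and bound their value as follows.

\begin{lemma}\label{lem:discard}
In any instance, every outcome of \RR{} satisfies $w(F)\le2\sqrt n\cdot\ALG$. Moreover, consider an outcome from Lemma~\ref{lem:ties}, a set $J\subseteq N$ and a number $\delta>0$. If every item of a set $D$ has its holder in $J$ and has an owner $i$ with $O_i\le\delta$, then
\[
w(D)\le\ALG+\sqrt{2\delta k|J|\cdot\ALG}.
\]
\end{lemma}

\begin{proof}
Write $p(S)=\sum_{g\in S}p_g$, and let $n_i=|F\cap M_i|$. By~\eqref{eq:dual} and $O_i\le1$,
\[
w(F\cap M_i)-p(F\cap M_i)\le\min\{1,n_iy_i\}\le\sqrt{n_iy_i}.
\]
Since $\sum_in_i\le n$, the Cauchy--Schwarz inequality gives $w(F)\le\ALG+\sqrt{n\cdot\ALG}\le2\sqrt n\cdot\ALG$.

For the second claim, Lemma~\ref{lem:ties}(a) and~\eqref{eq:dual} show that every $g\in M_i$ satisfies
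\[
t(g)\,(w(g)-p_g)\le(t(g)-1)\,w(g)+(w(g)-p_g)\le u_i+y_i.
\]
With $b_i=\sum_{g\in D\cap M_i}1/t(g)$, it follows that
\[
w(D\cap M_i)-p(D\cap M_i)\le\min\{\delta,(u_i+y_i)b_i\}\le\sqrt{\delta(u_i+y_i)b_i}.
\]
We have $\sum_i(u_i+y_i)\le2\,\ALG$, and $\sum_ib_i\le k|J|$ by Lemma~\ref{lem:ties}(b). Summing over $i$ and applying Cauchy--Schwarz proves the claim.
\end{proof}

For large $k$, a uniformly random ordering suffices. For small $k$, we want the agents who contribute most to $\OPT$ to precede almost everybody. If they picked first, however, they could take the few items that carry most of the other agents' value. We therefore place them just behind a small random group.

\begin{theorem}\label{thm:fixed}
For $k$-category instances with $1\le k\le n$, the price of \RR{} is at most $\rho(n,k)+4\sqrt n$. It is also at most $(1+O(n^{-1/12}))\rho(n,k)$, where the implied constant is absolute.
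\end{theorem}

\begin{proof}
Write $\rho=\rho(n,k)$. For each ordering, we use the outcome from Lemma~\ref{lem:ties}.

For the first bound, choose the ordering uniformly at random and let $Z_i=w(M_i\setminus F)$. By Lemma~\ref{lem:ties},
\begin{equation}\label{eq:afterfirst}
\sum_i\frac{Z_i}{u_i}\le\sum_{g\notin F}\frac1{t(g)-1}\le nk.
\end{equation}
We have $\E[u_i]\ge1/n$ and $\sum_i\E[u_i]\le\ALG$. Lemma~\ref{lem:welfare} with $\omega_i=O_i$, followed by Lemma~\ref{lem:discard}, gives
\[
\OPT\le\rho\cdot\ALG+2\,\E[w(F)]\le(\rho+4\sqrt n)\,\ALG.
\]

For the second bound, let $\varepsilon=n^{-1/12}$. Since $4\sqrt n\le8\rho/\sqrt k$, the first bound suffices if $k\ge n^{1/6}$ or if $n$ is below any fixed constant. So assume that $n$ is large and $k<n^{1/6}$, which gives $\sqrt{nk}\le\varepsilon^5n$. We may also assume that $\OPT>\rho\cdot\ALG$, and hence that $\ALG\le\OPT/2$.

Lemma~\ref{lem:discard} with $D=M$, $J=N$ and $\delta=1$ then gives $\OPT^2\le8nk\cdot\ALG\le8nk\cdot\OPT/\rho$. Thus
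\[
\OPT\le16\sqrt{nk}\le16\varepsilon^5n.
\]
Call agent $i$ \emph{heavy} if $O_i>\varepsilon^2$, and \emph{light} otherwise. The number $\ell$ of heavy agents is at most $16\varepsilon^3n$. Let $f=\lceil\varepsilon^2n\rceil$, so that $f+\ell\le3\varepsilon^2n<n$ for large $n$. Put the heavy agents in positions $f+1,\dots,f+\ell$, and assign the light agents to the other positions uniformly at random.

Consider a light agent $i$ with sorted values $z_1\ge z_2\ge\cdots$. In each round, the sum of the $z_r$ over the turns $r$ of heavy agents is at most $\ell/f$ times the sum over the first $f$ turns. So the turns of light agents account for a total of at least $1-\ell/f\ge1-16\varepsilon$. Each such turn belongs to $i$ with probability at least $1/n$, and therefore $\E[u_i]\ge(1-16\varepsilon)/n$. It follows that
\begin{equation}\label{eq:almostprop}
\sum_{i\in N}\max\Big\{\E[u_i],\frac1n\Big\}\le\ALG+16\varepsilon+\frac\ell n\le(1+O(\varepsilon))\,\ALG.
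\end{equation}

Let $D$ consist of the items whose owner is light, together with the items whose holder is in one of the first $f+\ell$ positions. Apply Lemma~\ref{lem:discard} to the former with $\delta=\varepsilon^2$ and $J=N$, and to the latter with $\delta=1$ and $|J|=f+\ell$. Using $\ALG\geq 1$, we obtain
\begin{equation}\label{eq:smallD}
w(D)\le2\,\ALG+(\sqrt2+\sqrt6)\,\varepsilon\sqrt{nk\cdot\ALG}=O(\varepsilon)\,\rho\cdot\ALG.
\end{equation}
The owner of an item outside $D$ precedes its holder. So, with $Z_i=w(M_i\setminus D)$, Lemma~\ref{lem:ties} gives $\sum_iZ_i/u_i\le\sum_g1/t(g)\le nk$. Lemma~\ref{lem:welfare}, together with~\eqref{eq:almostprop} and~\eqref{eq:smallD}, yields $\OPT\le(1+O(\varepsilon))\,\rho\cdot\ALG$.
\end{proof}

\section{Common Values and Few Items}
Both lower bounds in this section use instances of the following form, which we call \emph{layered}. The items are partitioned into blocks $B_1,B_2,\dots$, and we write $m_h=|B_1\cup\dots\cup B_h|$. There are $s<n$ \emph{specialists}. Each spreads her value uniformly over a set of items inside one block, and these sets are disjoint, so $\OPT\ge s$. The other $n-s$ agents are \emph{generalists}. They share one valuation, which is positive, constant on each block, and strictly decreasing from one block to the next.

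\begin{lemma}\label{lem:layered}
In an SD-EF1 allocation of a layered instance, the generalists obtain total value at most $1$, and every specialist holds at most $1+m_h/(n-s)$ items of $B_h$.
\end{lemma}

\begin{proof}
The first claim holds because the generalists have the same valuation. For the second, some generalist $j$ holds at most $m_h/(n-s)$ items of $B_1\cup\dots\cup B_h$. This set equals $U_j(z)$ for some $z>0$, so SD-EF1 allows any other agent at most one more item of it.
\end{proof}

We start with common values. Here the largest value does not count towards the price, because an item taken at that value is allocated optimally.

\begin{theorem}\label{thm:common}
Consider instances with $d\ge2$ common values.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $n\to\infty$ and $d=o(n)$, the price of SD-EF1 is at least $(1/2-o(1))\sqrt{n(d-1)}$.
\item If $d\le n+1$, the price of flexible \RR{} is at most $\rho(n,d-1)+1$. Under the assumptions of \textup{(i)}, this is $(1/2+o(1))\sqrt{n(d-1)}$.
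\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $q=\lfloor\sqrt{n/(d-1)}\rfloor$ and $s=q(d-1)$. Then $s=(1-o(1))\sqrt{n(d-1)}$, so $s\to\infty$ and $s=o(n)$. Also, $sq\le n$. The common values are $a_h=1/(ns^h)$ for $h\in[d]$.

Take a layered instance with $d-1$ blocks, in which $B_h$ consists of $q$ parts of size $ns^h$. Each part has a specialist who values its items at $a_h$. The generalists value the items of $B_h$ at $a_{h+1}$, so their total value is $(d-1)q/s=1$, as required. Since $m_h\le qns^h\cdot s/(s-1)$, Lemma~\ref{lem:layered} bounds the welfare of any SD-EF1 allocation by
\[
1+s\left(\frac1{ns}+\frac{s}{s-1}\cdot\frac{q}{n-s}\right)\le2+o(1).
\]
The claim follows from $\OPT\ge s$.

(ii) Run \textsc{Eat-and-Round}, and let $u_i$ be the value that agent $i$ eats. As in the proof of Theorem~\ref{thm:flexible}, we have $u_i\ge1/n$, and the output is an outcome of flexible \RR{} with welfare at least $\sum_iu_i$. Neither fact depends on the number of categories.

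Let $\phi(g)$ be the fraction of $g$ eaten by agents who assign it the largest common value. Then $\sum_g\phi(g)w(g)\le\sum_iu_i$. Let $\omega_i=\sum_{g\in M_i}(1-\phi(g))w(g)$. Each agent has at most $d-1$ phases at the other values, so, as in~\eqref{eq:key},
\[
\sum_i\frac{\omega_i}{u_i}\le\sum_{g\in M}\frac{1-\phi(g)}{\tau(g)}\le n(d-1).
\]
Lemma~\ref{lem:welfare} with $Z_i=\omega_i$ gives $\OPT=\sum_i\omega_i+\sum_g\phi(g)w(g)\le(\rho(n,d-1)+1)\sum_iu_i$.
\end{proof}

Finally, we drop all restrictions on the categories and bound the number of items instead. Let $H_t=1+1/2+\dots+1/t$.

\begin{theorem}\label{thm:items}
Consider instances with at most $m$ items and arbitrary normalized additive valuations.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $m/n\to\infty$ and $\ln(m/n)=o(n)$, the price of SD-EF1 is at least $(1/2-o(1))\sqrt{n\ln(m/n)}$.
\item Let $\kappa=\min\{n,H_{\lceil m/n\rceil}\}$. The price of \RR{} is at most $\rho(n,\kappa)+4\sqrt n$. This is always $O(\sqrt{n\log(2+m/n)})$, and under the assumptions of \textup{(i)} it is $(1/2+o(1))\sqrt{n\ln(m/n)}$.
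\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $L=\ln(m/n)$, $s=\lceil\sqrt{nL}\rceil$ and $\gamma=L/s$. Then $s=o(n)$, $\gamma\to0$ and $\gamma n\to\infty$. Take a layered instance with $s$ blocks of sizes $|B_h|=\lfloor\gamma ne^{\gamma(h-1)}\rfloor$, and with one specialist for each whole block. Since $e^\gamma-1\ge\gamma$, we have $m_h\le ne^{\gamma h}$. In particular, there are at most $ne^L=m$ items.

By Lemma~\ref{lem:layered}, the specialists' total value in an SD-EF1 allocation is at most
\begin{align*}
\sum_{h=1}^s\frac{1+m_h/(n-s)}{|B_h|}
&\le(1+o(1))\sum_{h=1}^s\frac{e^{-\gamma(h-1)}+1}{\gamma n}\\
&\le(1+o(1))\left(\frac1{\gamma^2n}+\frac s{\gamma n}\right)
=(1+o(1))\left(\frac1L+1\right).
\end{align*}
So the welfare is at most $2+o(1)$, while $\OPT\ge s\ge\sqrt{nL}$.

(ii) If $\kappa=n$, the bound follows from $\OPT\le n$ and $\ALG\ge1$. Otherwise, choose the ordering uniformly at random, break ties arbitrarily, and let $t(g)$ be the round in which $g$ is taken. Then $u_i\ge(t(g)-1)v_i(g)$ for all $i$ and $g$. There are at most $m$ items, and at most $n$ are taken in each round, so
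\[
\sum_{g\notin F}\frac1{t(g)-1}\le nH_{\lceil m/n\rceil}=n\kappa.
\]
Hence~\eqref{eq:afterfirst} holds with $\kappa$ in place of $k$, for $Z_i=w(M_i\setminus F)$. Lemma~\ref{lem:welfare} and the first claim of Lemma~\ref{lem:discard} give $\OPT\le(\rho(n,\kappa)+4\sqrt n)\,\ALG$. The two estimates follow from $\rho(n,\kappa)=\sqrt{n\kappa}/(2-\sqrt{\kappa/n})$ and $H_t=\ln t+O(1)$.
\end{proof}

Theorem~\ref{thm:items} does not depend on the convention that agents pass on worthless items. If they must take an item at every turn, as in~\cite{BLMS}, the outcomes are still SD-EF1. The two facts at the start of Section~\ref{sec:fixed}, the bound on $w(F)$ and the proof above also hold unchanged.

\begin{thebibliography}{99}

\bibitem{AFSV}
H.~Aziz, R.~Freeman, N.~Shah, and R.~Vaish.
Best of both worlds: Ex ante and ex post fairness in resource allocation.
\emph{Operations Research}, 72(4), 2024.

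\bibitem{BBS}
S.~Barman, U.~Bhaskar, and N.~Shah.
Optimal bounds on the price of fairness for indivisible goods.
In \emph{Proceedings of WINE}, 2020. arXiv:2007.06242.

\bibitem{BLMS}
X.~Bei, X.~Lu, P.~Manurangsi, and W.~Suksompong.
The price of fairness for indivisible goods.
\emph{Theory of Computing Systems}, 65(7), 2021. arXiv:1905.04910.

\bibitem{BFT}
D.~Bertsimas, V.~F. Farias, and N.~Trichakis.
The price of fairness.
\emph{Operations Research}, 59(1), 2011.

\bibitem{BM}
A.~Bogomolnaia and H.~Moulin.
A new solution to the random assignment problem.
\emph{Journal of Economic Theory}, 100(2), 2001.

\bibitem{Budish}
E.~Budish.
The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes.
\emph{Journal of Political Economy}, 119(6), 2011.

\bibitem{CKKK}
I.~Caragiannis, C.~Kaklamanis, P.~Kanellopoulos, and M.~Kyropoulou.
The efficiency of fair division.
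\emph{Theory of Computing Systems}, 50(4), 2012.

\bibitem{CS}
K.~F. Celine and W.~Suksompong.
Optimizing the envy cycle elimination algorithm.
arXiv:2606.02233, 2026.

\bibitem{FFZ}
A.~Filos-Ratsikas, S.~K.~S. Frederiksen, and J.~Zhang.
Social welfare in one-sided matchings: Random priority and beyond.
In \emph{Proceedings of SAGT}, 2014.

\bibitem{GTV}
J.~Garg, Y.~Tao, and L.~A. V\'egh.
Tight efficiency bounds for the probabilistic serial and related mechanisms.
arXiv:2507.03359, 2025.

\bibitem{HS}
D.~Halpern and N.~Shah.
Fair and efficient resource allocation with partial information.
In \emph{Proceedings of IJCAI}, 2021.

\bibitem{JNVW}
S.~Jiang, N.~Ndiaye, A.~Vetta, and E.~Wu.
The price of anarchy of the asymmetric one-sided allocation problem.
arXiv:2301.01367, 2023.

\bibitem{KS}
A.-K. Katta and J.~Sethuraman.
A solution to the random assignment problem on the full preference domain.
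\emph{Journal of Economic Theory}, 131(1), 2006.

\bibitem{KPVVY}
T.~Kavitha, S.~Panchapakesan, R.~Vaish, V.~Viswanathan, and J.~Yadav.
Best-of-both-worlds guarantees with fairer endings.
arXiv:2507.16209, 2025.

\bibitem{KV}
M.~Kyropoulou and A.~A. Voudouris.
The price of EF1 for few agents with additive ternary valuations.
arXiv:2508.09869, 2025.

\bibitem{LLLTT}
Z.~Li, S.~Liu, X.~Lu, B.~Tao, and Y.~Tao.
A complete landscape for the price of envy-freeness.
arXiv:2401.01516, 2024.

\bibitem{LMMS}
R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi.
On approximately fair allocations of indivisible goods.
In \emph{Proceedings of EC}, 2004.

\bibitem{Svensson}
L.-G. Svensson.
Queue allocation of indivisible goods.
\emph{Social Choice and Welfare}, 11(4), 1994.

\end{thebibliography}

\end{document}
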